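# The Polynomial-Time Minimax Rate of Sparse Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-sparse linear reward on $d$ bounded features can be estimated from $n$ pairwise comparisons with squared error $O((k/n)\log(ed/k))$ by exhaustive search. For arbitrary designs, the known guarantee of the tractable $\ell_1$-regularized estimator is $O(\sqrt{(k/n)\log d})$. We show that the optimal rate in polynomial time lies strictly between the two. With a penalty of order $k^{-1/6}n^{-2/3}$, the $\ell_1$-regularized estimator has error $O((k/n^2)^{1/3})$ on every design, in every dimension, and with no logarithmic factor. Assuming the conjectured hardness of negative-spike sparse PCA, no polynomial-time estimator improves on this by a polynomial factor when $n^{1/5}\le k\le n^{1/2}$, even if its output is dense. The lower bound also holds for policies, including those learned without a reward model. In the same range, the optimal suboptimality in polynomial time is $k^{1/6}n^{-1/3+o(1)}$, and it is attained by acting greedily on the $\ell_1$-regularized reward.

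## 1. Introduction

### 1.1 Motivation

Reward models are fitted to costly human comparisons, often in very large feature spaces. Yao, He and Gastpar (2025) proposed to reduce this cost through sparsity. In their *sparse random utility model*, the features have Euclidean diameter at most $L$, the parameter is $k$-sparse with norm at most $B$, and $B$ and $L$ are constants. They prove three upper bounds:

- $(k/n)\log(d/k)$ for an intractable $\ell_0$-constrained estimator;
- a slow rate $\sqrt{(k/n)\log d}$ for the $\ell_1$-regularized estimator;
- a fast rate $(k/n)\log d$ for the same estimator under a restricted eigenvalue condition.

The third bound does not cover high dimensions when $L$ is fixed. Its eigenvalue condition requires every diagonal entry of the Gram matrix to be at least $1/2$, while the trace is at most $L^2$. Together these force $d\le 2L^2$.

It therefore remains to determine how much of the benefit of sparsity an efficient learner can obtain. Yao et al. also ask whether the policies induced by sparse reward models are optimal, and how the theory extends to direct preference optimization (DPO). We study both estimation and policy learning under a polynomial-time constraint.

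### 1.2 Contribution

- **Lower bound for all efficient methods.** Under a published hardness assumption, polynomial-time estimators need error $n^{-o(1)}(k/n^2)^{1/3}$ when $n^{1/5}\le k\le n^{1/2}$ and $d\ge(kn)^{1/3}$ (Theorem 3.1). The form of the output is unrestricted.
- **Matching upper bound.** The $\ell_1$-regularized estimator attains $O((k/n^2)^{1/3})$ on every design (Theorem 3.2), and the penalty can be selected without knowing $k$ (Theorem 3.4). The usual penalty $\beta\asymp n^{-1/2}$ is polynomially worse (Proposition 3.5). These results are unconditional.
- **Optimal policies.** The induced greedy policy has the best exponent among all efficient policy learners, DPO included. Corollary 3.6 gives the exponent jointly in the sample size, dimension, sparsity and column norm whenever $k\ge n^{1/5}$.

**Table 1.** Worst-case rates for $n^{1/5}\le k\le n^{1/2}$ and $(kn)^{1/3}\le d\le\mathrm{poly}(n)$, with factors $n^{o(1)}$ omitted.

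| Method | Squared error | At $k=n^{1/5}$ | Reference |
|---|---|---|---|
| $\ell_0$-constrained (intractable) | $O(k/n)$ | $n^{-4/5}$ | Yao et al. |
| $\ell_1$, $\beta\asymp n^{-1/2}$ | $\Theta(\sqrt{k/n})$ | $n^{-2/5}$ | Yao et al.; Proposition 3.5 |
| $\ell_1$, $\beta\asymp k^{-1/6}n^{-2/3}$ | $\Theta((k/n^2)^{1/3})$ | $n^{-3/5}$ | Theorem 3.2; Proposition 3.5 |
| Any polynomial-time method | $\Omega((k/n^2)^{1/3})$ | $n^{-3/5}$ | Theorem 3.1 (conditional) |

For $k<n^{1/5}$, our lower bound against general algorithms is only $k^2n^{-1-o(1)}$, and we do not determine the optimal rate.

## 2. Preliminaries

### 2.1 Problem Formulation

Comparison $i$ involves two feature vectors with difference $x_i=x_{0,i}-x_{1,i}\in\mathbb R^d$. The design $X\in\mathbb R^{n\times d}$ is deterministic, with rows $x_i$ and columns $X_j$. The labels are independent, with

$$
\mathbb P(y_i=0)=F\big(\langle\theta^*,x_i\rangle/\sigma\big),\qquad
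\theta^*\in\Theta_{B,k}=\{\theta:\|\theta\|_2\le B,\ \|\theta\|_0\le k\}.
$$

We call $X$ *admissible* if $\|x_i\|_2\le L$ for all $i$ and $\|X_j\|_2\le H\sqrt n$ for all $j$. Taking $H=L$ makes the second condition redundant. Every admissible design arises from a feature space of diameter at most $L$, by comparing $x_i/2$ with $-x_i/2$.

**Assumption 2.1 (Link).** The function $F:\mathbb R\to(0,1)$ is twice continuously differentiable, $F(t)=1-F(-t)$, and $F'(0)>0$. On $[-BL/\sigma,BL/\sigma]$, we have $(-\log F)''\ge2\gamma>0$ and $|(\log F)'|\le\omega$.

This assumption is in force throughout. It holds for the Bradley–Terry–Luce and Thurstone–Mosteller models. Unnamed constants may depend on $F,B,L,\sigma$.

**Estimator and error.** With $s_i=(-1)^{y_i}$, let

$$
\mathcal L(\theta)=-\frac1n\sum_{i=1}^n\log F\big(s_i\langle\theta,x_i\rangle/\sigma\big),\qquad
\hat\theta_\beta\in\arg\min_{\|\theta\|_2\le B}\ \mathcal L(\theta)+\beta\|\theta\|_1 .
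$$

The error of an estimate is $\|\hat\theta-\theta^*\|_\Sigma^2=\|X(\hat\theta-\theta^*)\|_2^2/n$, where $\Sigma=X^\top X/n$. *Worst case* means the supremum over admissible $X$ and $\theta^*\in\Theta_{B,k}$.

*Polynomial time* means randomized time $\mathrm{poly}(n,d)$. As usual in reductions between Gaussian problems, we allow real arithmetic and Gaussian sampling, as well as evaluation of $F$ and $F'$. Solving the convex program above to additive accuracy $1/n$ changes our upper bounds by $O(1/n)$.

### 2.2 Policies and RLHF

Regard comparison $i$ as a prompt with two responses. A policy is a vector $u\in[-1,1]^n$, which selects response $0$ at prompt $i$ with probability $(1+u_i)/2$. Its average loss of reward is

$$
\mathrm{SubOpt}(u)=\frac1{2n}\sum_{i=1}^n\Big(|\langle\theta^*,x_i\rangle|-u_i\langle\theta^*,x_i\rangle\Big).
$$

A *policy learner* is any algorithm that maps $(X,y)$ to such a vector. It need not construct a reward model.

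The greedy policy $\hat u_i=\mathrm{sign}\langle\hat\theta,x_i\rangle$ errs at prompt $i$ only if $|\langle\theta^*,x_i\rangle|\le|\langle\hat\theta-\theta^*,x_i\rangle|$. By Cauchy–Schwarz,

$$
\mathrm{SubOpt}(\hat u)\le\|\hat\theta-\theta^*\|_\Sigma. \tag{1}
$$

## 3. Computational Limits of Sparse Preference Learning

To state exponents, fix rationals $0<a\le b$ and $0\le h<(1+a)/2$, and set

$$
k=\lceil n^a\rceil,\quad d=\lceil n^b\rceil,\quad H=Ln^{-h},\qquad
\varphi=\min\Big\{b,\ \frac12,\ \frac{1+a}3,\ \frac{1+a}2-h\Big\}. \tag{2}
$$

The results of Section 3.2 are non-asymptotic and do not need this scaling. All proofs are in Appendix A.

### 3.1 Polynomial-Time Lower Bound

**Assumption 3.1 (Negative-spike sparse PCA).** Fix any $\eta\in(0,1)$, and let $p=q^2$ and $r=\lfloor q^{2-\eta}\rfloor$. As $q\to\infty$, no algorithm running in time $\mathrm{poly}(q)$ distinguishes the following two laws of an $r\times(p+1)$ matrix with error probability $o(1)$.

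- *Null:* the entries are i.i.d. $N(0,1)$.
- *Planted:* a vector $v\in\{0,\pm1\}^{p+1}$ with exactly $q+1$ nonzero entries is drawn uniformly. The rows are then i.i.d. $N(0,(I+vv^\top)^{-1})$.

The planted covariance equals $I-vv^\top/(q+2)$. Assumption 3.1 follows, by randomly permuting columns, from the hardness assumption of Buhai, Ding and Tiegel (2024), who support it with low-degree and statistical query lower bounds. Kelner et al. (2024) independently give low-degree evidence for the hardness of such spikes.

**Theorem 3.1 (Lower bound).** *Suppose Assumption 3.1 holds. Under the scaling (2), let $\psi=\min\{\varphi,2a\}$. For every $\varepsilon>0$:*

1. *No polynomial-time policy learner has worst-case expected suboptimality $O(n^{(\psi-1)/2-\varepsilon})$.*
2. *No polynomial-time estimator has worst-case expected error $O(n^{\psi-1-\varepsilon})$.*

The exponent $2/3$ arises as follows. In a planted matrix, a signed sum of $q$ columns nearly cancels. To an efficient algorithm, what remains looks like an unstructured vector with about $q^2$ coordinates. A design made of $k/q$ such blocks therefore has about $kq$ apparent degrees of freedom.

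We repeat each comparison and scale the blocks so that these coordinates are at the noise level. The diameter constraint permits this when $k^2q^3\lesssim n$. The largest choice of $q$ gives $(kn)^{1/3}$ degrees of freedom, and hence error $(kn)^{1/3}/n$. The requirement $q\le k$ is the source of the restriction $n\le k^5$.

### 3.2 Upper Bounds

#### 3.2.1 Known Sparsity

For $m>0$, define

$$
\beta_m=\frac{\sqrt\pi\,\omega L}{\sigma\sqrt{mn}}.
$$

**Theorem 3.2 (Dimension-free rate).** *Suppose $\|x_i\|_2\le L$ for all $i$ and $\|\theta^*\|_2\le B$. For every $m>0$, with probability at least $1-\delta$,*

$$
\|\hat\theta_{\beta_m}-\theta^*\|_\Sigma^2\le
\frac{4\sqrt\pi\,\omega\sigma L}{\gamma}\,\frac{\|\theta^*\|_1}{\sqrt{mn}}
+\frac{2\pi\omega^2\sigma^2}{\gamma^2}\,\frac{m+\log(1/\delta)}n .
$$

*The same bound holds in expectation without the term $\log(1/\delta)$. In particular, for $\theta^*\in\Theta_{B,k}$, the choice $m=(kn)^{1/3}$ gives expected error $O((k/n^2)^{1/3})$.*

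Combining this with three standard choices of bound gives the four terms in (2).

**Corollary 3.3.** *For an explicit $\beta\ge0$ depending on $n,d,k,H$, the worst-case expected error of $\hat\theta_\beta$ is at most*

$$
\frac Cn\min\Big\{d,\ \sqrt n,\ (kn)^{1/3},\ 1+H\sqrt{kn\log(4d)}\Big\}.
$$

#### 3.2.2 Unknown Sparsity and the Choice of Penalty

Let $\kappa=2\pi\omega^2/\gamma$, and select

$$
\hat m\in\arg\min_{m\in\{1,\dots,n\}}\ \mathcal L(\hat\theta_{\beta_m})+\beta_m\|\hat\theta_{\beta_m}\|_1+\kappa m/n .
$$

**Theorem 3.4 (Adaptation).** *Under the hypotheses of Theorem 3.2, with probability at least $1-\delta$,*

$$
\|\hat\theta_{\beta_{\hat m}}-\theta^*\|_\Sigma^2\le C\Big(\frac{\|\theta^*\|_1}n\Big)^{2/3}+C\,\frac{1+\log(1/\delta)}n .
$$

For the $\ell_1$-regularized estimator itself, the rate is sharp up to a constant even for small $k$, with no hardness assumption.

**Proposition 3.5.** *Let $n$ be sufficiently large, $1\le k\le\sqrt n$, $d\ge k+(kn)^{1/3}$ and $H=L$.*

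1. *There is an admissible instance on which, with probability at least $4/5$, the error of $\hat\theta_\beta$ is $\Omega((k/n^2)^{1/3})$ simultaneously for all $\beta\ge0$.*
2. *For each fixed $c>0$, there is an admissible instance on which, with probability at least $4/5$, the error is $\Omega(\sqrt{k/n})$ for all $\beta\ge c/\sqrt n$.*

### 3.3 The Optimal Exponents

Theorem 3.1, Corollary 3.3 and inequality (1) together give the following.

**Corollary 3.6.** *Suppose Assumption 3.1 holds and $\varphi\le2a$, as is always the case when $a\ge1/5$. Among polynomial-time methods, the infimum of the achievable worst-case exponents of $n$ is*

$$
\varphi-1\ \text{ for the squared error},\qquad \frac{\varphi-1}2\ \text{ for policy suboptimality}.
$$

*Both are attained, up to logarithmic factors, by the $\ell_1$-regularized estimator and its greedy policy.*

**Remark 3.1.** The $\ell_0$-constrained estimator has expected error $O((k/n)\log(ed/k))$ on every design, including those with singular submatrices (Appendix A.3). For $k^{-3}\le\epsilon\le k^{-1}$, reaching squared error $\epsilon$ in high dimension thus takes about $k/\epsilon$ comparisons with unlimited computation. In polynomial time it takes about $\sqrt k/\epsilon^{3/2}$.

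## 4. Related Works

Shah et al. (2016) and Zhu et al. (2023) analyze dense reward estimation in the seminorm used here. Yao et al. (2025) introduce the sparse model. Shi et al. (2026) use the same $\ell_0$ rate and slow $\ell_1$ rate to separate RLHF from DPO in a token-level model. Our policy lower bound is computational and applies to both approaches.

The idea that the geometry of the design can justify a smaller Lasso penalty is due to van de Geer and Lederer (2013), Hebiri and Lederer (2013), and Dalalyan, Hebiri and Lederer (2017). The last paper is closest to Theorem 3.2. For Gaussian least squares, applying its projection bound to the longest columns would give $((k\log d)/n^2)^{1/3}$. Our proof handles comparisons and removes the dependence on $d$. It uses Šidák's inequality to measure an intersection of slabs, as Gluskin (1989) did.

Zhang, Wainwright and Jordan (2014), Foster, Karloff and Thaler (2015), and Lin, Mirrokni and Woodruff (2026) prove hardness of sparse regression when the support of the output is restricted. Zhang, Wainwright and Jordan (2017) treat coordinate-separable penalties. On the algorithmic side, Chandrasekaran, Meka and Stavropoulos (2025) allow arbitrary designs but require a random support.

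The closest lower bounds are those of Kelner et al. (2024) and Buhai et al. (2024). They connect negative spikes to regression with unrestricted output, and give evidence that about $k^2$ samples are needed for constant error. We take that connection from them. Our additions are the block construction, which gives the sharp dependence on $n$ under a diameter bound, and the passage to comparisons and policies.

Three further devices in our reduction are borrowed. Regressing each column on the others is from Bresler, Park and Persu (2018). Splitting a Gaussian observation into independent copies is the cloning step of Brennan, Bresler and Huleihel (2018). Hiding an input among self-generated instances is a standard direct-sum argument.

## 5. Conclusion and Future Work

For $k\ge n^{1/5}$, and conditionally on Assumption 3.1, a suitably tuned $\ell_1$ penalty is optimal among efficient methods for both reward estimation and policy learning. For $n^{1/5}\le k\le n^{1/2}$ in high dimension, its rate is $(k/n^2)^{1/3}$.

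Two questions remain. The first is to locate the polynomial-time rate between $k^2/n$ and $(k/n^2)^{1/3}$ when $k<n^{1/5}$. The second is whether structured features, such as binary word indicators, allow faster efficient rates than the real-valued features in our construction.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

Part 2 follows from part 1 by (1) and Jensen's inequality. For part 1, suppose a polynomial-time learner has worst-case expected suboptimality $O(n^{(\psi-1)/2-\varepsilon})$. We may assume $\varepsilon<\psi$.

By the definition of $\psi$,

$$
\psi\le b,\qquad 2\psi\le1,\qquad 3\psi\le1+a,\qquad 2\psi\le1+a-2h,\qquad \psi\le2a. \tag{3}
$$

We will also use

$$
\mathrm{KL}\big(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(x')\big)\le\frac{(x-x')^2}{x'(1-x')}. \tag{4}
$$

Designs are padded to size $n\times d$ with zero rows and columns. Zero rows receive fair-coin labels.

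#### Case 1: $\psi\le a$

Here the obstruction is statistical. Put $m=\lfloor n^{\psi-\varepsilon}\rfloor\le k$, $\ell=\lfloor k/m\rfloor$, $T=\lfloor n/m\rfloor$ and $\tau=c_0/\sqrt T$, for a small constant $c_0$.

Choose disjoint sets $G_1,\dots,G_m\subset[d]$ of size $\ell$. For each $i\le m$, include $T$ copies of the row $\frac{\tau\sigma\sqrt k}{B\ell}\mathbf 1_{G_i}$. Let

$$
\theta^*=\frac B{\sqrt k}\sum_{i=1}^m w_i\mathbf 1_{G_i},
$$

where the $w_i$ are independent uniform signs. Then $\theta^*\in\Theta_{B,k}$, and the reward difference in group $i$ is $\sigma\tau w_i$.

Since $\ell\ge k/(2m)$, squared row norms are $O(m^2/n)=o(1)$. Also $\|X_j\|_2^2/n=O(m^2/(kn))=o(H^2)$ by (3). The design is therefore admissible for large $n$.

By (4), flipping one $w_i$ changes the law of the labels by KL divergence $O(T\tau^2)=O(c_0^2)$. For small $c_0$, the total variation distance is at most $1/2$. If $\bar u_i$ is the average of the policy over group $i$, it follows that $\mathbb E[\bar u_iw_i]\le1/2$. Hence

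$$
\mathbb E\,\mathrm{SubOpt}\ge\frac{mT}{4n}\sigma\tau=\Omega\big(n^{(\psi-1)/2-\varepsilon/2}\big),
$$

a contradiction.

#### Case 2: $\psi>a$

We use the learner to violate Assumption 3.1.

**Step 1: Parameters.** Fix a rational $\eta$ with $0<\eta<\min\{\varepsilon,\psi-a\}$. Given $q$, let $n=\lceil q^{1/(\psi-a-\eta)}\rceil$, and define $k,d,H$ by (2). Set

$$
p=q^2,\quad r=\lfloor q^{2-\eta}\rfloor,\quad t=\lfloor k/q\rfloor,\quad m=tr,\quad T=\lfloor n/m\rfloor .
$$

All these quantities are polynomially bounded in $q$. We have $q\asymp n^{\psi-a-\eta}$, so (3) gives $q\le k$. For large $q$ it also gives

$$
tp\le kq\le d,\qquad n^{\psi-2\eta}\lesssim m\le kq\lesssim n^{\psi-\eta},\qquad T\ge\frac n{2m},\qquad \frac mT\lesssim n^{-2\eta}. \tag{5}
$$

**Step 2: Blocks.** A *block* consists of $r$ rows $(\xi_i,z_i)\in\mathbb R\times\mathbb R^p$. In a *null block*, all entries are independent standard Gaussians. In a *planted block*, we draw $w\in\{0,\pm1\}^p$ uniformly among vectors with $q$ nonzero entries. The rows are then i.i.d. with density proportional to

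$$
\exp\Big(-\tfrac12\big[\xi^2+\|z\|_2^2+(\xi-\langle w,z\rangle)^2\big]\Big).
$$

This is $N(0,(I+vv^\top)^{-1})$ with $v=(-1,w)$. Put $\mu_i=\langle w,z_i\rangle/2$. Completing the square gives the first identity below, and the covariance $I-vv^\top/(q+2)$ gives the second:

$$
\xi_i\mid z_i,w\sim N(\mu_i,\tfrac12),\qquad
\mu_i\mid w\sim N\Big(0,\frac q{2(q+2)}\Big). \tag{6}
$$

**Step 3: A test for one block.** Let $\Phi$ be the standard normal distribution function, and put

$$
\lambda=\frac{\Phi'(0)}{F'(0)},\qquad \alpha=\frac{\lambda\sigma\sqrt k}{2B\sqrt T}.
$$

Given an input block, proceed as follows.

1. Place it at a uniformly random position $J\in[t]$. Fill the other $t-1$ positions with independently sampled planted blocks. Index all rows by $i\in[m]$.
2. Give each block its own set of $p$ coordinates in $[d]$. For each $i$, include $T$ copies of the row $\alpha z_i$, supported on the coordinates of its block. This defines $X$.
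3. Draw independent $\zeta_i\sim N(0,1/2)$. Set $g_i=\xi_i+\zeta_i$ and $g_i'=\xi_i-\zeta_i$.
4. For each $i$, draw $e_{i1},\dots,e_{iT}$ i.i.d. $N(0,1)$, with average $\bar e_i$. Give copy $l$ the label $0$ if $g_i/\sqrt T+e_{il}-\bar e_i>0$, and the label $1$ otherwise.
5. Run the learner, stopping it at its time bound and using $u=0$ if it returns no policy. Let $\bar u_i\in[-1,1]$ be the average of $u$ over the copies of row $i$.
6. Accept if
$$
W:=\frac1r\sum_{i\in\text{block }J}\bar u_i\,g_i'>0.45 .
$$

This takes time $\mathrm{poly}(q)$.

**Step 4: Null input.** In block $J$, the pairs $(g_i,g_i')$ are independent of the design. Their variances are $3/2$ and their covariance is $1/2$. Thus $g_i'=g_i/3+\nu_i$, where the $\nu_i\sim N(0,4/3)$ are independent of each other and of everything the learner sees. Therefore

$$
W\le\frac1{3r}\sum_{i\in\text{block }J}|g_i|+\frac1r\sum_{i\in\text{block }J}\bar u_i\nu_i .
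$$

The first term is an average of independent sub-Gaussian variables, with mean $1/\sqrt{3\pi}<0.33$. Conditionally on $J$ and $\bar u$, the second is a centered Gaussian of variance at most $4/(3r)$. The test accepts with probability $e^{-\Omega(r)}$.

**Step 5: Planted input gives a valid instance.** Now the $t$ blocks are i.i.d., so $J$ is independent of the blocks, their hidden vectors, the labels and the policy. Define

$$
\theta^*=\frac B{\sqrt k}\big(w^{(1)},\dots,w^{(t)},0\big).
$$

Since $tq\le k$, we have $\theta^*\in\Theta_{B,k}$. By the choice of $\alpha$, the reward difference on each copy of row $i$ is $\sigma\lambda\mu_i/\sqrt T$.

Let $\mathcal G$ be the event that every $\mu_i$ and every entry of every $z_i$ is at most $\log n$ in absolute value. These are polynomially many centered Gaussians of variance at most $1$, so $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, (3) and (5) give

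$$
\max_i\|x_i\|_2^2\le\alpha^2p\log^2n\lesssim\frac{k^2q^3}n\log^2n\lesssim n^{3\psi-a-1-3\eta}\log^2n=o(1),
$$

$$
\max_j\frac{\|X_j\|_2^2}n\le\frac{\alpha^2rT}n\log^2n\lesssim\frac{kq^2}n\log^2n\lesssim n^{2\psi-a-1-2\eta}\log^2n=o(H^2).
$$

Hence $X$ is admissible for large $q$.

Next, condition on all the $z_i$ and all hidden vectors. By (6), the variables $g_i$ and $g_i'$ are independent $N(\mu_i,1)$. The Gaussians $g_i/\sqrt T+e_{il}-\bar e_i$ have mean $\mu_i/\sqrt T$, variance $1$ and zero covariances. So the simulated labels are independent, and equal $0$ with probability $\Phi(\mu_i/\sqrt T)$.

The preference model prescribes the probability $F(\lambda\mu_i/\sqrt T)$. The two functions agree to first order at zero, so $|\Phi(x)-F(\lambda x)|=O(x^2)$ near zero. By (4) and (5), on $\mathcal G$ the KL divergence between the two laws of the entire label vector is

$$
O\big(mT\cdot T^{-2}\log^4n\big)=O(n^{-2\eta}\log^4n)=o(1).
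$$

By Pinsker's inequality, their total variation distance is $o(1)$.

**Step 6: Planted input is accepted.** Define the nonnegative quantity

$$
R=\frac1m\sum_{i=1}^m\big(|\mu_i|-\bar u_i\mu_i\big)
=\frac{2n}{mT}\cdot\frac{\sqrt T}{\sigma\lambda}\cdot\mathrm{SubOpt}(u).
$$

By (5), $\sqrt T\lesssim n^{(1-\psi)/2+\eta}$. If the labels followed the preference model exactly, the learner's guarantee would give $\mathbb E[R\mid X,\theta^*]=O(n^{\eta-\varepsilon})=o(1)$ on $\mathcal G$. By Step 5, $R\to0$ in probability for the simulated labels too.

Let $R_J$ be the same average restricted to block $J$. It is nonnegative, and its mean over $J$ is $R$. Hence $R_J\to0$ in probability. Now

$$
W=\frac1r\sum_{i\in\text{block }J}|\mu_i|-R_J+\frac1r\sum_{i\in\text{block }J}\bar u_i(g_i'-\mu_i).
$$

By (6), the first term tends in probability to $1/\sqrt\pi>0.56$. The variables $g_i'-\mu_i$ are standard Gaussians independent of the policy, so the last term tends to zero. The test accepts with probability $1-o(1)$.

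**Step 7: Conclusion.** Given the matrix of Assumption 3.1, run the block test $p+1$ times. In run $j$, use column $j$ as $\xi$ and the remaining columns as $z$. Declare "planted" if any run accepts.

Under the null, the error probability is at most $(p+1)e^{-\Omega(r)}=o(1)$. Under the planted law, let $j$ be a uniformly random element of the support of $v$. The input to run $j$ is then exactly a planted block, with $w=-v_jv_{-j}$. That run accepts with probability $1-o(1)$. This contradicts Assumption 3.1. ∎

### A.2 Proof of Theorem 3.2

Put $V_i=s_i(\log F)'(s_i\langle\theta^*,x_i\rangle/\sigma)$. These variables are independent and bounded by $\omega$. They are centered because $F'$ is even. Also $\nabla\mathcal L(\theta^*)=-X^\top V/(n\sigma)$.

For $\|\theta\|_2\le B$ and $\Delta=\theta-\theta^*$, Taylor's theorem and Assumption 2.1 give, as in Yao et al. (2025),

$$
\frac\gamma{\sigma^2}\|\Delta\|_\Sigma^2\le\mathcal L(\theta)-\mathcal L(\theta^*)+\frac{\langle V,X\Delta\rangle}{n\sigma}. \tag{7}
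$$

Let $g\sim N(0,I_n)$. We use two published inequalities.

- **Šidák (1967).** For any vectors $a_j$ and numbers $t_j>0$,
$$
\mathbb P\big(|\langle a_j,g\rangle|\le t_j\text{ for all }j\big)\ge\prod_j\mathbb P\big(|\langle a_j,g\rangle|\le t_j\big).
$$
- **Maurey (1991).** For any Borel set $K$ of positive Gaussian measure,
$$
\mathbb E\exp\big(\mathrm{dist}(g,K)^2/4\big)\le1/\mathbb P(g\in K).
$$

Write $c_\omega=\omega\sqrt{\pi/2}$, $\Psi(K)=-\log\mathbb P(g\in K)$ and $D(K)=\mathrm{dist}(V/c_\omega,K)$.

**Lemma A.1.** *For closed convex $K$, we have $\mathbb E D(K)^2\le4\Psi(K)$. With probability at least $1-\delta$, we have $D(K)^2\le4(\Psi(K)+\log(1/\delta))$.*

*Proof.* Let $f:\mathbb R\to\mathbb R$ be convex. Bounding $f$ by its chord on $[-\omega,\omega]$ gives $\mathbb Ef(V_i)\le\mathbb Ef(\omega\,\mathrm{sign}\,g_i)$. Since $\mathbb E[c_\omega g_i\mid\mathrm{sign}\,g_i]=\omega\,\mathrm{sign}\,g_i$, Jensen's inequality bounds this by $\mathbb Ef(c_\omega g_i)$.

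Apply this comparison one coordinate at a time to the convex function $z\mapsto\exp(\mathrm{dist}(z/c_\omega,K)^2/4)$. With Maurey's inequality, it gives $\mathbb Ee^{D(K)^2/4}\le e^{\Psi(K)}$. The two claims follow from Jensen's and Markov's inequalities. ∎

For $\beta>0$, let

$$
K_\beta=\{z\in\mathbb R^n:\|X^\top z\|_\infty\le n\sigma\beta/c_\omega\}.
$$

**Lemma A.2.** *We have $\Psi(K_\beta)\le\pi\omega^2L^2/(n\sigma^2\beta^2)$. In particular, $\Psi(K_{\beta_m})\le m$.*

*Proof.* We first show that $-\log\mathbb P(|g_1|\le t)\le2/t^2$ for all $t>0$. For $t\ge\sqrt2$, use Chebyshev's inequality and $1-x\ge e^{-2x}$ on $[0,1/2]$. For $t<\sqrt2$, concavity in $t$ gives $\mathbb P(|g_1|\le t)\ge t/\sqrt8$, and $\frac12\log(8/t^2)\le4/(et^2)$.

Šidák's inequality now gives

$$
\Psi(K_\beta)\le\frac{2c_\omega^2}{(n\sigma\beta)^2}\sum_j\|X_j\|_2^2 .
$$

Finally, $\sum_j\|X_j\|_2^2=\sum_i\|x_i\|_2^2\le nL^2$. ∎

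Decompose $V/c_\omega$ into its projection onto $K_\beta$ and a remainder of norm $D(K_\beta)$. Hölder's inequality for the first part and Cauchy–Schwarz for the second give, for every $\Delta$,

$$
\frac{\langle V,X\Delta\rangle}{n\sigma}\le\beta\|\Delta\|_1+\frac{c_\omega D(K_\beta)}{\sigma\sqrt n}\|\Delta\|_\Sigma
\le\beta\|\Delta\|_1+\frac\gamma{2\sigma^2}\|\Delta\|_\Sigma^2+\frac{c_\omega^2D(K_\beta)^2}{2\gamma n}.
$$

Substituting in (7), for every feasible $\theta$,

$$
\frac\gamma{2\sigma^2}\|\theta-\theta^*\|_\Sigma^2\le
\mathcal L(\theta)-\mathcal L(\theta^*)+\beta\big(\|\theta\|_1+\|\theta^*\|_1\big)+\frac{c_\omega^2D(K_\beta)^2}{2\gamma n}. \tag{8}
$$

For $\theta=\hat\theta_\beta$, optimality gives $\mathcal L(\theta)+\beta\|\theta\|_1\le\mathcal L(\theta^*)+\beta\|\theta^*\|_1$. Hence

$$
\|\hat\theta_\beta-\theta^*\|_\Sigma^2\le\frac{4\sigma^2\beta\|\theta^*\|_1}\gamma+\frac{c_\omega^2\sigma^2D(K_\beta)^2}{\gamma^2n}. \tag{9}
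$$

Take $\beta=\beta_m$ and apply Lemmas A.1 and A.2. The last assertion of the theorem uses $\|\theta^*\|_1\le B\sqrt k$. ∎

### A.3 Proofs of Corollary 3.3 and Remark 3.1

We exhibit a penalty for each term of the minimum. Theorem 3.2 gives the term $(kn)^{1/3}$.

For $\beta=0$, (7) gives $\gamma\|\Delta\|_\Sigma^2\le\sigma\langle V,X\Delta\rangle/n$. Let $\Pi$ be the orthogonal projection onto any subspace containing $X\Delta$. Then

$$
\|\Delta\|_\Sigma^2\le\frac{\sigma^2\|\Pi V\|_2^2}{\gamma^2n}. \tag{10}
$$

For the column space of $X$, we have $\mathbb E\|\Pi V\|_2^2\le\omega^2d$, which gives the term $d$. Alternatively, $\langle V,X\Delta\rangle\le2B\|X^\top V\|_2$ and $\mathbb E\|X^\top V\|_2^2\le\omega^2nL^2$, which gives the term $\sqrt n$.

For $\beta=(c_\omega H/\sigma)\sqrt{2\log(4d)/n}$, a union bound shows $\mathbb P(g\in K_\beta)\ge1/2$. Then (9) and Lemma A.1 give the last term, which is the slow rate of Yao et al.

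For Remark 3.1, note that the $\ell_0$-constrained estimator also satisfies (10), with $\Pi=\Pi_S$ the projection onto the span of some set $S$ of at most $2k$ columns. By a chi-squared tail bound and a union bound, the convex set

$$
K=\Big\{z:\max_{|S|\le2k}\|\Pi_Sz\|_2^2\le Ck\log(ed/k)\Big\}
$$

has Gaussian measure at least $1/2$. Lemma A.1 then gives $\mathbb E\max_S\|\Pi_SV\|_2^2=O(k\log(ed/k))$. ∎

### A.4 Proof of Theorem 3.4

Apply Lemmas A.1 and A.2 with failure probability $\delta e^{-m}$ for each integer $m\ge1$. With probability at least $1-\delta$,

$$
\frac{c_\omega^2D(K_{\beta_m})^2}{2\gamma}\le\kappa\Big(m+\tfrac12\log\tfrac1\delta\Big)\quad\text{for all }m\ge1 .
$$

Fix $m_0\in[n]$, and write $\hat\theta=\hat\theta_{\beta_{\hat m}}$. By the choice of $\hat m$,

$$
\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le\beta_{m_0}\|\theta^*\|_1-\beta_{\hat m}\|\hat\theta\|_1+\kappa(m_0-\hat m)/n .
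$$

Use (8) with $\beta=\beta_M$, where $M=\max\{m_0,\hat m\}$. Since $\beta_M\le\min\{\beta_{m_0},\beta_{\hat m}\}$ and $M\le m_0+\hat m$,

$$
\frac\gamma{2\sigma^2}\|\hat\theta-\theta^*\|_\Sigma^2\le2\beta_{m_0}\|\theta^*\|_1+\frac\kappa n\Big(2m_0+\tfrac12\log\tfrac1\delta\Big).
$$

Choose $m_0=1+\lfloor(n\|\theta^*\|_1^2)^{1/3}\rfloor$. If this exceeds $n$, then $\|\theta^*\|_1\ge n$, and the claim follows from the trivial error bound $4B^2L^2$. ∎

### A.5 Proof of Proposition 3.5

**Part 1.** For a small constant $c_0$, put

$$
m=\lceil c_0(kn)^{1/3}\rceil,\quad \tau=\sqrt{m/n},\quad \rho=\frac{2\tau}{B\sqrt k},\quad S=[k],\quad \theta^*=\frac B{2\sqrt k}\mathbf 1_S .
$$

Use $\lfloor n/2\rfloor$ rows equal to $\rho\mathbf 1_S$, each with reward difference $\tau$. For each $j$ in a set $N$ of $m$ further coordinates, use $T=\lfloor n/(2m)\rfloor$ rows equal to $Le_j$. For large $n$ this design is admissible and $m\le\sqrt n$.

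Write $A(\theta)=\rho\sum_{j\in S}\theta_j$. Up to a constant, the loss is $f_0(A(\theta))+\sum_{j\in N}f_j(\theta_j)$. These functions are convex on the feasible range, and $f_j''=O(1/m)$ there for $j\in N$. The error satisfies

$$
\|\hat\theta-\theta^*\|_\Sigma^2\ge\frac13\big(A(\hat\theta)-\tau\big)^2+\frac{L^2}{4m}\sum_{j\in N}\hat\theta_j^2 . \tag{11}
$$

Each derivative at zero is a constant multiple of $n^{-1}\sum s_i$, summed over the corresponding rows. For $f_0$ the signs have mean $O(\tau)$, so $\mathbb E|f_0'(0)|=O(\tau+n^{-1/2})=O(\tau)$. Thus $|f_0'(0)|\le C_1\tau$ with probability at least $0.9$.

For $j\in N$ the signs are fair. By the Paley–Zygmund inequality, their sum is at least $\sqrt{T/2}$ in absolute value with probability at least $1/12$, independently over $j$. For large $n$, with probability at least $0.9$, at least $m/24$ coordinates therefore satisfy $|f_j'(0)|\ge c_1/\sqrt{mn}$.

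The constants $C_1,c_1$ do not depend on $c_0$. Work on both events and fix any $\beta\ge0$. The optimality conditions read

$$
0\in\nabla\mathcal L(\hat\theta)+\beta\,\partial\|\hat\theta\|_1+\nu\hat\theta,
$$

where $\nu\ge0$, and $\nu>0$ only if $\|\hat\theta\|_2=B$. There are three cases.

- **$\nu>0$.** The partial derivatives of $\mathcal L$ agree on $S$, so $\hat\theta$ is constant on $S$. It vanishes outside $S\cup N$. Since $\rho^2k=4\tau^2/B^2$ and $1/m\ge\tau^2$, the right side of (11) is $\Omega(\tau^2\|\hat\theta-\theta^*\|_2^2)$. This is $\Omega(\tau^2)$ because $\|\hat\theta-\theta^*\|_2\ge B/2$.

- **$\nu=0$ and $\beta>C_1\rho\tau$.** If $A(\hat\theta)>0$, some coordinate in $S$ is positive. Then $\rho f_0'(A(\hat\theta))=-\beta<\rho f_0'(0)$, contradicting convexity. The case $A(\hat\theta)<0$ is symmetric. So $A(\hat\theta)=0$, and the error is at least $\tau^2/3$.

- **$\nu=0$ and $\beta\le C_1\rho\tau$.** Here $\beta=O(m/(n\sqrt k))=O(c_0^{3/2}/\sqrt{mn})$. For small $c_0$, this is at most $c_1/(2\sqrt{mn})$. Since $|f_j'(\hat\theta_j)|\le\beta$ and $f_j''=O(1/m)$, at least $m/24$ coordinates have $|\hat\theta_j|=\Omega(\sqrt{m/n})$. By (11), the error is $\Omega(m/n)$.

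In every case the error is $\Omega(m/n)=\Omega((k/n^2)^{1/3})$.

**Part 2.** Keep only the rows $\rho\mathbf 1_S$, and take $\tau^2=c_2\sqrt{k/n}$ in the definition of $\rho$. For small $c_2$, we have $C_1\rho\tau=2C_1c_2/(B\sqrt n)<c/\sqrt n$. For $\beta\ge c/\sqrt n$, only the first two cases above can occur. Both give error $\Omega(\tau^2)=\Omega(\sqrt{k/n})$. ∎
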